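# Learning the Intersection of Two Random Halfspaces under Every Isotropic Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** The intersection of two halfspaces is one of the simplest concept classes with no known efficient distribution-free learner. Any input distribution with a density can be made isotropic by a change of variables that preserves the class, but the known efficient algorithms need much more, such as symmetry or log-concavity. Without such structure, the exponent of the dimension in the known running times grows with the accuracy, even when the halfspaces are random. We prove that isotropy alone suffices for random halfspaces. Under any distribution on the unit sphere of $\mathbb R^d$ whose second moment matrix has norm $O(1/d)$, the intersection of two homogeneous halfspaces with Gaussian normals can be learned to error $\varepsilon$ from $F(\varepsilon)d^4$ examples, in time polynomial in that number. The function $F$ is doubly exponential. The proof splits an arbitrary sample into two kinds of configurations whose random projections have a known Gaussian structure, and estimates the axis of the target from each kind.

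## 1 Introduction

A halfspace can be learned under any distribution by linear programming. Whether the intersection of two halfspaces can be learned in polynomial time under any distribution is a long-standing open problem; see [8] for a recent account. The general algorithm of [1] takes time $2^{\tilde O(\sqrt d)}$, and a margin $\gamma$ gives time quasi-polynomial in $1/\gamma$ [16].

Polynomial dependence on the dimension is known for structured inputs. Baum [2] treats homogeneous halfspaces under distributions that are symmetric about the origin. Later work covers the uniform distribution on the ball [3], log-concave distributions [14, 19, 7], and distributions with a margin that factor across the span of the normals and its complement [9].

A different relaxation leaves the distribution unstructured and draws the target at random. Daniely, Srebro and Vardi asked whether random networks can be learned efficiently [4], and gave a distribution-free approximation scheme based on polynomial approximation [5]. For two random halfspaces, that approach and the degree bound of [15] give time $d^{O(1/\varepsilon^2)}$. To our knowledge, no algorithm with an exponent independent of $\varepsilon$ was known in this model, even for isotropic inputs.

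First moments do not solve the problem. Let $x$ be the centered and normalized indicator vector of a random set of $r$ coordinates. This distribution is isotropic in its span. Each coordinate of the correlation between $x$ and the label is a nonlinear function of the corresponding coordinates of the normals, so the correlation stays biased as $d\to\infty$. Memorizing the labels instead costs about $d^r$, and $r$ is arbitrary.

**Contribution.** We show that two random homogeneous halfspaces can be learned under every isotropic distribution, to any accuracy, with a fixed exponent of $d$ (Theorem 1). We assume no symmetry, independence, margin, smoothness or higher-moment bound. The result is an average-case statement, and its cost is doubly exponential in $1/\varepsilon$. It does not resolve the worst-case problem.

The proof builds on the principle that typical projections of nearly orthogonal vectors are Gaussian [17, 6]. We show that every large set of separated points contains a nearly orthogonal *block* or a two-level *tree*. On blocks, the bias of the first moment disappears. On trees, a tail probability of the labels reveals the axis of the target. A robust form of Baum's reduction [2] turns the estimated axis into a classifier.

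**Organization.** Section 2 states the main theorem and reduces it to prediction on a finite pool of points. Section 3 decomposes the pool, Section 4 estimates the axis, and Section 5 constructs the classifier. We conclude in Section 6. Three lemmas are proved in Appendix A, and Appendix B discusses the cases left open.

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms. The projections onto a subspace $U$ and its orthogonal complement are $\Pi_U$ and $\Pi_U^\perp$, and $H^+$ is the pseudoinverse of $H$. For a finite set $R\subset\mathbb R^d$, the mean, covariance and second moment matrix of the uniform distribution on $R$ are $\bar x_R$, $\operatorname{Cov}(R)$ and $\Sigma_R$. The standard Gaussian upper tail is $\bar\Phi$. All constants hidden in $O(\cdot)$ are absolute. Running times count operations on real numbers. Eigendecomposition, linear programming and evaluation of standard functions are treated as polynomial-time primitives.

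## 2 Backgrounds

This section defines the model, records two Gaussian facts, and passes from a distribution to a finite pool.

### 2.1 Random Intersections of Two Halfspaces

A homogeneous halfspace depends only on the direction of its input, so we take inputs on the unit sphere $\mathbb S^{d-1}$, with $d\ge2$.

**Definition 1 (Isotropy).** A distribution $\mu$ on $\mathbb S^{d-1}$ is *$\kappa$-isotropic* if $\mathbb E_\mu[xx^\top]\preceq(\kappa/d)I$.

**Definition 2 (Random target).** Fix $\varphi\in[0,\pi/2]$. Draw $g,g'\sim\mathcal N(0,I_d)$ independently of each other and of the inputs. Put $w_\pm=g\cos\varphi\pm g'\sin\varphi$, $s(x)=\langle g,x\rangle$ and $t(x)=\langle g',x\rangle$. The label of $x$ is
$$
y(x)=\mathbf 1\{\langle w_+,x\rangle>0,\ \langle w_-,x\rangle>0\}
=\mathbf 1\{s(x)\cos\varphi>|t(x)|\sin\varphi\}.
$$
We call $g$ the *axis* of the target.

The normals are standard Gaussian vectors with correlation $\cos2\varphi$. The choice $\varphi=\pi/4$ gives two independent, uniformly random halfspaces.

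**Theorem 1.** *There are an absolute constant $C$ and a randomized algorithm with the following property. Let $\kappa\ge1$ and $\varepsilon\in(0,1/2)$, and let $\mu$ be any $\kappa$-isotropic distribution. Given $\kappa,\varepsilon,\varphi$ and*
$$
\big\lceil\exp\exp\big((\kappa/\varepsilon)^C\big)\big\rceil\, d^4
$$
*independent examples $(x,y(x))$ with $x\sim\mu$, the algorithm returns a hypothesis $h$ such that*
$$
\mathbb P\big(h(x)\ne y(x)\big)\le\varepsilon .
$$
*The probability is over the target, the examples, the algorithm's randomness and a fresh $x\sim\mu$. The expected time to construct and evaluate $h$ is polynomial in the number of examples, with an absolute exponent.*

**Remark 1.** If $\mu$ gives zero mass to every proper linear subspace, there is an invertible matrix $A$ such that $Ax/\|Ax\|$ is $1$-isotropic [18]; see [12] for finite sets. This map preserves intersections of homogeneous halfspaces. Theorem 1 therefore applies to every such $\mu$, provided that $A$ is given and the normals are Gaussian in the new coordinates.

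**Remark 2.** Knowledge of $\varphi$ is unnecessary. Changing $\varphi$ by $u$ changes a given label with probability at most $2|u|/\pi$. With $N$ examples, one can run the algorithm on a grid of angles of spacing $\varepsilon/N$ and select a hypothesis by validation. The resulting error is $O(\varepsilon)$.

### 2.2 Gaussian Projections

For every unit vector $x$, the pair $(s(x),t(x))$ is standard Gaussian. We use two classical facts. First, jointly Gaussian standard variables $Z,Z'$ satisfy
$$
\mathbb P(ZZ'<0)=\frac{\arccos\mathbb E[ZZ']}{\pi}\le\frac12\big(\mathbb E(Z-Z')^2\big)^{1/2}. \tag{1}
$$
Second, let $f:\mathbb R^2\to\mathbb R$ have Gaussian $L^2$ norm at most $1$ and be orthogonal to all affine functions. Its Hermite expansion gives, for unit vectors $x,x'$,
$$
\big|\mathbb E\,f(s(x),t(x))\,f(s(x'),t(x'))\big|\le\langle x,x'\rangle^2. \tag{2}
$$

### 2.3 Prediction on a Finite Pool

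A pool algorithm receives a finite set of points that is independent of the target. It reads a few of their labels and then predicts all of them.

**Definition 3 (Regular pool).** A finite set $X\subset\mathbb S^{d-1}$ is *$\alpha$-regular* if distinct points are at distance at least $\alpha$ and $\Sigma_X\preceq I/(\alpha d)$.

Throughout, $\alpha\le\alpha_0$ for a sufficiently small absolute constant $\alpha_0$. We fix
$$
\delta=\alpha^{26},\quad K=\lceil16(\alpha\delta)^{-4}\rceil,\quad \eta=\alpha^6/K,\quad L=(\alpha\delta\eta)^{-4},\quad M=\lceil e^{L^3}\rceil,
$$
$$
\tau=M^{-8},\quad\beta=M^{-29},\quad\theta=(\beta/4)^{2/\beta},\quad n=\lceil d^2/\delta^2\rceil,\quad N_0=\frac{60n^2}{\alpha\theta^2}.
$$
Only $n$ and $N_0$ depend on $d$, and $N_0\le\exp\exp(\alpha^{-O(1)})\,d^4$.

**Theorem 2.** *Suppose that $\cos\varphi\ge\alpha$. On every $\alpha$-regular pool $X$ with $|X|\ge N_0$, one can read $O(\alpha)|X|$ labels and predict all labels with an expected fraction $O(\alpha)$ of mistakes. The expected time is polynomial in $|X|$.*

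Sections 3–5 prove Theorem 2. It implies the main theorem by a leave-one-out argument of the kind used in [13].

*Proof of Theorem 1.* Put $\alpha=\alpha_0\varepsilon^2/(4\kappa)$. If $\cos\varphi<\alpha$, then $\mathbb P(y(x)=1)=(\pi/2-\varphi)/\pi\le\alpha/2$, and we return the zero hypothesis. Otherwise let $m=\lceil1/\varepsilon\rceil$ and $N=\lceil mN_0/\varepsilon\rceil$. We first describe a pool procedure for $N$ independent points drawn from $\mu$.

Their empirical second moment matrix has mean squared Frobenius error at most $1/N$. Its norm is therefore at most $2\kappa/d$, except with probability $d^2/N\le\varepsilon$. In the exceptional case, predict zero everywhere.

While some remaining point $x$ has at least $m-1$ other remaining points within distance $\varepsilon$, remove $x$ and $m-1$ of those points. Read $y(x)$ and use it for the whole group. This reads at most $\varepsilon N$ labels. By (1), each prediction is wrong with probability at most $\varepsilon$.

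Join two remaining points if their distance is at most $\varepsilon$. All degrees are less than $m$, so greedy coloring gives at most $m$ classes, each $\varepsilon$-separated. Predict zero on classes smaller than $\varepsilon N/m$, which together contain at most $\varepsilon N$ points. Every other class has at least $N_0$ points, and its second moment matrix has norm at most $2\kappa m/(\varepsilon d)\le1/(\alpha d)$. Apply Theorem 2 to each such class. In expectation, the whole procedure reads an $O(\varepsilon)$ fraction of the labels and errs on an $O(\varepsilon)$ fraction.

The hypothesis stores $N-1$ examples. On input $x$, it inserts $x$ at a uniformly random position and runs the procedure. It returns zero if the procedure asks for $y(x)$, and otherwise returns the prediction for $x$. When $x\sim\mu$, the chosen position is independent of the ordered pool, the target and the procedure's randomness. Its label is thus read or mispredicted with probability $O(\varepsilon)$. Rescaling $\varepsilon$ completes the proof. ∎

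## 3 Decomposition of a Regular Pool

From now on, $X$ is an $\alpha$-regular pool of size $N\ge N_0$. Nothing in this section uses labels, so all the objects constructed here are independent of the target.

**Definition 4 (Block).** Let $U$ be a subspace. A set $B\subset X$ of $n$ points is a *$U$-block* if the vectors $p(x)=\Pi_U^\perp(x-\bar x_B)$ satisfy $|\langle p(x),p(x')\rangle|\le11\delta$ for all distinct $x,x'\in B$.

**Definition 5 (Tree).** A *tree* is an array $T=(x_{ij})_{i,j\le M}$ of distinct points of $X$, together with numbers $\sigma_0\ge0$ and $\sigma_1,\sigma_2\ge\delta/2$ whose squares sum to $1$. The inner product of two distinct entries must be within $\tau$ of $\sigma_0^2+\sigma_1^2$ if they share a row, and within $\tau$ of $\sigma_0^2$ otherwise. It is a *$U$-tree* if also $\|\Pi_U^\perp\bar x_T\|\ge\delta$.

The next proposition loses a factor of $n$ only twice. This is why the exponent of $d$ does not depend on the accuracy.

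**Proposition 1.** *For every subspace $U$ and every $R\subset X$ with $|R|\ge\alpha N_0$, one can find a $U$-block or a $U$-tree in $R$ in expected polynomial time.*

*Proof of Proposition 1.* We use Lemmas 1 and 2, stated after this proof. If any application of Lemma 1 returns a block, we are done. Assume that none does, and put $m=\lceil2/\theta\rceil$.

**Choosing the root.** Since $|R|\ge60n^2/\theta^2$, Lemma 1 with center zero gives a unit vector $a_0\perp U$ and $\lceil6nm/\theta\rceil$ points with $\langle a_0,x\rangle>\delta$. By Lemma 2, they contain a set $R'$ with $|R'|\ge6nm$ and $\operatorname{Cov}(R')\preceq\beta I$. Let $c=\bar x_{R'}$. Any tree in $R'$ has $\langle a_0,\bar x_T\rangle>\delta$ and is therefore a $U$-tree.

**Choosing the children.** While at least half of $R'$ is unused, apply Lemma 1 with center $c$ to the unused points. Then apply Lemma 2 to the resulting $m$ points. This gives a set $S$, called a child, with
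$$
|S|\ge2,\qquad\operatorname{Cov}(S)\preceq\beta I,\qquad\|\bar x_S-c\|>\delta .
$$
Mark its points as used. At the end, the children are disjoint and cover more than half of $R'$.

Divide $[0,1]$ into $\lceil4/\tau\rceil$ equal intervals, and group the children by the interval containing $\|\bar x_S\|^2$. Retain the group whose union $Y$ is largest. Then $|Y|\ge\tau|R'|/10$, so
$$
\frac1{|Y|}\sum_{x\in Y}(x-c)(x-c)^\top\preceq\beta'I,\qquad\beta'=10\beta/\tau. \tag{3}
$$
By Jensen's inequality, some retained child $S_*$ has $|\langle c,\bar x_{S_*}-c\rangle|\le\sqrt{\beta'}$. Set
$$
\sigma_0^2=\|c\|^2,\qquad\sigma_1^2=\|\bar x_{S_*}\|^2-\|c\|^2,\qquad\sigma_2^2=1-\|\bar x_{S_*}\|^2 .
$$
Then $\sigma_1^2\ge\delta^2-2\sqrt{\beta'}\ge\delta^2/4$. Also, $\sigma_2^2$ is half the mean squared distance between two independent uniform points of $S_*$. Separation and $|S_*|\ge2$ give $\sigma_2^2\ge\alpha^2/4\ge\delta^2/4$.

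**Choosing the entries.** Draw retained children $S_1,\dots,S_M$ independently, with probabilities proportional to their sizes. Then draw the entries $x_{ij}$ independently and uniformly from $S_i$. Entries $x,x'$ in different rows are independent and uniform on $Y$, and
$$
\langle x,x'\rangle-\|c\|^2=\langle c,x-c\rangle+\langle c,x'-c\rangle+\langle x-c,x'-c\rangle .
$$
By (3), the three terms have second moments at most $\beta'$, $\beta'$ and $4\beta'$. Their sum has second moment at most $18\beta'$.

For two entries of row $i$, the same calculation conditional on $S_i$ bounds the second moment of $\langle x,x'\rangle-\|\bar x_{S_i}\|^2$ by $18\beta$. Moreover, $\|\bar x_{S_i}\|^2$ is within $\tau/4$ of $\sigma_0^2+\sigma_1^2$. By Chebyshev's inequality, any given pair violates the inner-product condition of Definition 5 with probability at most $320\beta/\tau^3$.

There are at most $M^4/2$ pairs, so all of these conditions hold with probability at least $1/2$. They force the entries to be distinct, since $\sigma_0^2+\sigma_1^2+\tau<1$. We repeat the draw until they hold. ∎

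**Lemma 1.** *Let $U$ be a subspace, $\|c\|\le1$, $m$ a positive integer, and $R\subset X$ with $|R|\ge3nm$. In polynomial time, one can find either a $U$-block in $R$, or a unit vector $a\perp U$ and $m$ points of $R$ with $\langle a,x-c\rangle>\delta$.*

**Lemma 2.** *Every nonempty $R\subset X$ has a subset $R'$, computable in polynomial time, with $|R'|\ge\theta|R|$ and $\operatorname{Cov}(R')\preceq\beta I$.*

Lemma 1 adapts the greedy step of the sunflower lemma [11] to vectors. Lemma 2 is an elementary form of known decompositions into measures of small covariance, such as [10]. Their proofs are in Appendices A.1 and A.2.

For a family $\mathcal T$ of disjoint trees, define
$$
A_{\mathcal T}=\frac{\alpha dM^2}{N}\sum_{T\in\mathcal T}\bar x_T\bar x_T^\top .
$$
Jensen's inequality gives $0\preceq A_{\mathcal T}\preceq\alpha d\,\Sigma_X\preceq I$.

**Theorem 3.** *In expected polynomial time, one can find families $\mathcal T_1,\dots,\mathcal T_r$, with $0\le r\le K$ and each consisting of disjoint trees, and a family $\mathcal B$ of disjoint $U$-blocks that covers all but $2\alpha N$ points. Here $U$ is spanned by the eigenvectors of*
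$$
H=A_{\mathcal T_1}+\dots+A_{\mathcal T_r}
$$
*with eigenvalue at least $1$.*

*Proof of Theorem 3.* Start with $H=0$. In each round, form $U$ from the current $H$ and begin with the whole pool. Use Proposition 1 to remove $U$-blocks and $U$-trees until fewer than $\alpha N$ points remain. If the trees cover at most $\alpha N$ points, stop and return the blocks. Otherwise record their family $\mathcal T$ and add $A=A_{\mathcal T}$ to $H$.

In the latter case, $\operatorname{tr}(\Pi_U^\perp A)\ge\alpha^2\delta^2d$. The eigenvalues of $(I+H)^{-1/2}A(I+H)^{-1/2}$ lie in $[0,1]$, where $\log(1+u)\ge u/2$. Since $(I+H)^{-1}\succeq\Pi_U^\perp/2$,
$$
\log\det(I+H+A)-\log\det(I+H)\ge\tfrac12\operatorname{tr}\big((I+H)^{-1}A\big)\ge\tfrac14\alpha^2\delta^2d .
$$
After $r$ additions, $H\preceq rI$. Hence $r\alpha^2\delta^2/4\le\log(1+r)\le\sqrt r$, which gives $r\le K$. ∎

## 4 Estimation of the Axis

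Fix the output of Theorem 3, and assume that $\cos\varphi\ge\alpha$. We use the trees to estimate $g$ on $U$, and the blocks to estimate the other components that we need.

**Proposition 2.** *One can estimate $\Pi_Ug$ with mean squared error $O(\alpha^{12}d)$ by reading at most $\alpha N$ labels.*

*Proof of Proposition 2.* Fix a recorded family $\mathcal T$ and put $\lambda=\alpha dM^2/N$, so that $\lambda|\mathcal T|\le d$. We have
$$
A_{\mathcal T}g=\lambda\sum_{T\in\mathcal T}\bar x_T\,s(\bar x_T).
$$
Replace each $s(\bar x_T)$ by the estimate $\hat s_T$ of Lemma 3 below. The matrix with columns $\sqrt\lambda\,\bar x_T$ has norm at most $1$, because $A_{\mathcal T}\preceq I$. The replacement therefore causes mean squared error at most
$$
\lambda\sum_{T\in\mathcal T}\mathbb E\big(\hat s_T-s(\bar x_T)\big)^2=O(\eta^2d).
$$
Estimate the resulting sum by sampling $\lceil d/\eta^2\rceil$ trees uniformly with replacement. Each summand $\lambda|\mathcal T|\,\bar x_T\hat s_T$ has second moment $O(d^2)$, so sampling adds $O(\eta^2d)$ to the error.

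Adding over the families estimates $Hg$ with mean squared error $O(K^2\eta^2d)=O(\alpha^{12}d)$. Finally, $\Pi_Ug=H^+\Pi_U(Hg)$ and $\|H^+\Pi_U\|\le1$. The number of labels read is at most $KM^2\lceil d/\eta^2\rceil\le\alpha N$. ∎

**Lemma 3.** *From the labels of a tree $T$, one can compute a number $\hat s_T$ with $\mathbb E(\hat s_T-s(\bar x_T))^2=O(\eta^2)$.*

The proof is in Appendix A.3. It counts the rows whose labels are almost all positive. After a known shift and rescaling, the logarithm of their frequency is close to $s(\bar x_T)$, and the effect of $t(\bar x_T)$ is of lower order.

We turn to the blocks. Let $p(x)$ be as in Definition 4 on each block and zero elsewhere. Define
$$
G=\frac{\alpha d}{N}\sum_{B\in\mathcal B}\sum_{x\in B}(x-\bar x_B)(x-\bar x_B)^\top .
$$
Then $0\preceq G\preceq\alpha d\,\Sigma_X\preceq I$.

**Proposition 3.** *One can estimate $\Pi_U^\perp Gg$ with mean squared error $O(\alpha^{12}d)$ by reading at most $\alpha N$ labels.*

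*Proof of Proposition 3.* Symmetry gives $\mathbb E[y(x)t(x)]=0$. Integration in polar coordinates gives $a_1:=\mathbb E[y(x)s(x)]=\cos\varphi/\sqrt{2\pi}$. Thus
$$
y(x)=a_0+a_1s(x)+f(s(x),t(x)),
$$
where $a_0$ is a constant and $f$ satisfies (2). Since $p$ sums to zero on every block,
$$
\frac{\alpha d}{a_1N}\sum_xy(x)p(x)-\Pi_U^\perp Gg=\frac{\alpha d}{a_1N}\sum_xf(s(x),t(x))\,p(x).
$$
By (2) and $\cos\varphi\ge\alpha$, the mean squared norm of this vector is at most
$$
\frac{2\pi d^2}{N^2}\sum_{x,x'}|\langle p(x),p(x')\rangle|\,\langle x,x'\rangle^2. \tag{4}
$$

Fix $x\in X$ and a block $B$. Suppose that $j\ge1$ points $x'\in B$ have $|\langle p(x),p(x')\rangle|>7\sqrt\delta$. Add their vectors $p(x')$ with the corresponding signs. Every vector $p$ has norm at most $2$, so the Cauchy–Schwarz inequality gives
$$
7j\sqrt\delta\le2\sqrt{4j+11\delta j^2}.
$$
Hence $j\le4/\delta$. It follows that $|\langle p(x),p(x')\rangle|\le7\sqrt\delta$ for all but a fraction $4/(\delta n)$ of the ordered pairs in $X$. Also,
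$$
\frac1{N^2}\sum_{x,x'}\langle x,x'\rangle^2=\operatorname{tr}(\Sigma_X^2)\le\frac1{\alpha d}.
$$
Therefore (4) is at most
$$
2\pi d^2\left(\frac{7\sqrt\delta}{\alpha d}+\frac{16}{\delta n}\right)=O(\alpha^{12}d).
$$
Finally, estimate the average of $y(x)p(x)$ from $\lceil d/\delta\rceil\le\alpha N$ independent uniform points of $X$. After multiplication by $\alpha d/a_1$, this adds mean squared error $O(\delta d)$. ∎

Together, the two propositions determine $s$ on each block up to an additive constant.

**Theorem 4.** *By reading at most $2\alpha N$ labels, one can compute $\hat g\in\mathbb R^d$ such that*
$$
\mathbb E\,\frac1N\sum_{B\in\mathcal B}\sum_{x\in B}\langle g-\hat g,\,x-\bar x_B\rangle^2=O(\alpha^3).
$$

*Proof of Theorem 4.* Put $J=\Pi_U^\perp G\Pi_U^\perp$. Since $Jg=\Pi_U^\perp Gg-\Pi_U^\perp G\Pi_Ug$ and $\|G\|\le1$, Propositions 2 and 3 estimate $Jg$ with mean squared error $O(\alpha^{12}d)$.

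Let $V\subset U^\perp$ be spanned by the eigenvectors of $J$ with eigenvalue at least $\alpha^4$. Applying $J^+\Pi_V$, whose norm is at most $\alpha^{-4}$, estimates $\Pi_Vg$ with mean squared error $O(\alpha^4d)$. Let $\hat g$ be the sum of the estimates of $\Pi_Ug$ and $\Pi_Vg$.

The projection $Q=I-\Pi_U-\Pi_V$ is independent of $g$ and satisfies $QGQ=QJQ\preceq\alpha^4I$. Consequently,
$$
\mathbb E\langle g-\hat g,G(g-\hat g)\rangle\le2\,\mathbb E\|\Pi_Ug+\Pi_Vg-\hat g\|^2+2\operatorname{tr}(QGQ)=O(\alpha^4d).
$$
Dividing by $\alpha d$ proves the theorem. ∎

## 5 Classification

Baum [2] observed that the label is a quadratic threshold function once the points outside both halfspaces are removed. The relevant quadratic form is
$$
q(x)=\langle w_+,x\rangle\langle w_-,x\rangle=s(x)^2\cos^2\varphi-t(x)^2\sin^2\varphi\le s(x)^2 .
$$
Indeed, $y(x)=1$ exactly when $s(x)>0$ and $q(x)>0$. We use the hinge loss to tolerate the error in our estimate of $s$.

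*Proof of Theorem 2.* Compute $\mathcal B$ and $\hat g$ by Theorems 3 and 4. Predict zero outside the blocks, which causes at most $2\alpha N$ mistakes.

**Fitting a block.** In each block $B$, draw $m=\lceil d^2/\alpha^2\rceil$ fresh independent uniform points and read their labels. As $b$ ranges over $\mathbb R$, the set $B_b=\{x\in B:\langle\hat g,x\rangle+b>0\}$ takes at most $n+1$ values. For each value, find by linear programming a quadratic form $q_b$ minimizing the total hinge loss
$$
\big(1-(2y(x)-1)q_b(x)\big)_+
$$
over the sampled points in $B_b$. Among the classifiers $\mathbf 1\{x\in B_b,\ q_b(x)>0\}$, keep one with the fewest mistakes on the block's whole sample. Since $m\le\alpha n$, this stage reads at most $\alpha N$ labels.

**Bounding the sample error.** Condition on the target and on $\hat g$. Consider $b=\langle g-\hat g,\bar x_B\rangle$, and define
$$
\Delta(x)=s(x)-\langle\hat g,x\rangle-b=\langle g-\hat g,x-\bar x_B\rangle,
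\qquad
\ell(x)=\mathbf 1\{|q(x)|<\alpha^2\}+\frac{2\Delta(x)^2}{\alpha^2}.
$$
If $x\in B\setminus B_b$ and $y(x)=1$, then $\Delta(x)\ge s(x)>0$. Thus $\Delta(x)^2\ge q(x)>0$, and $\ell(x)\ge1$.

For $x\in B_b$, the hinge loss of $q/\alpha^2$ is at most $\ell(x)$. There are two cases.

- If $y(x)=1$ or $q(x)\le0$, the loss is at most $\mathbf 1\{|q(x)|<\alpha^2\}$.
- If $y(x)=0$ and $q(x)>0$, then $\Delta(x)<s(x)<0$, so $q(x)\le\Delta(x)^2$. The loss equals $1+q(x)/\alpha^2$, which is at most $\mathbf 1\{q(x)<\alpha^2\}+2q(x)/\alpha^2\le\ell(x)$.

The hinge loss dominates the indicator of a mistake, and $q_b$ minimizes it. The selected classifier therefore has sample error at most the sample mean of $\ell$.

**Passing to the pool.** All candidate classifiers are conjunctions of an affine halfspace and a quadratic threshold function. This class has VC dimension $O(d^2)$. The expected largest difference between sample error and error on $B$ is thus $O(\sqrt{d^2/m})=O(\alpha)$. Hence the conditional expected error on $B$ is at most $n^{-1}\sum_{x\in B}\ell(x)+O(\alpha)$.

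Both factors of $q(x)$ are standard Gaussian, so $\mathbb P(|q(x)|<\alpha^2)\le2\alpha$. Summing over the blocks and applying Theorem 4 gives an expected fraction $O(\alpha)$ of mistakes. Every step takes expected time polynomial in $N$. ∎

## 6 Conclusion

The intersection of two random homogeneous halfspaces is learnable under every isotropic distribution, with a polynomial dependence on the dimension whose degree does not depend on the accuracy. A second moment bound suffices because every large separated sample decomposes into configurations on which the projections of a random target can be analyzed. It remains open whether the dependence on the accuracy can also be made polynomial.

---

# Supplementary Materials

Appendix A proves the three lemmas. Appendix B explains where the argument stops.

## A Missing Proofs

### A.1 Proof of Lemma 1

Put $v(x)=\Pi_U^\perp(x-c)$, so that $\|v(x)\|\le2$. Go through $R$, and select $x$ if $|\langle v(x),v(x')\rangle|\le2\delta$ for every previously selected $x'$.

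Suppose that $n$ points are selected, and let $\bar v$ be the mean of their vectors. Each selected point satisfies $|\langle v(x),\bar v\rangle|\le2\delta+4/n\le3\delta$. Averaging gives $\|\bar v\|^2\le3\delta$. The vectors $v(x)-\bar v$ therefore have pairwise inner products at most $11\delta$ in absolute value, so the selected points form a $U$-block.

Otherwise at least $2nm$ points are rejected. Some selected point $x_0$ then has $|\langle v(x_0),v(x)\rangle|>2\delta$ for at least $2m$ rejected points $x$. At least $m$ of these inner products have the same sign. Take $a=\pm v(x_0)/\|v(x_0)\|$ with that sign. ∎

### A.2 Proof of Lemma 2

Maintain a nonempty subset of $R$ and a ball containing it, with center $c$ and radius at most $1$. Start with $R$ and the unit ball.

Suppose that the current subset has variance greater than $\beta$ in a unit direction $a$. The mean of $\langle a,x-c\rangle^2$ then exceeds $\beta$, and each value is at most $1$. At least a fraction $\beta/2$ of these values are therefore at least $\beta/2$. After possibly changing the sign of $a$, at least a fraction $\beta/4$ of the points satisfy $\langle a,x-c\rangle\ge\sqrt{\beta/2}$.

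Keep those points and move the center to $c'=c+\sqrt{\beta/2}\,a$. Every retained point satisfies
$$
\|x-c'\|^2\le\|x-c\|^2-\beta/2 .
$$
The squared radius can fall in this way at most $2/\beta$ times. The final subset has covariance at most $\beta I$ and size at least $(\beta/4)^{2/\beta}|R|$. ∎

### A.3 Proof of Lemma 3

**The estimator.** Call a row *good* if its fraction of zero labels is at most $\bar\Phi(L)$, and let $\hat p$ be the fraction of good rows. Put $\Lambda=\sigma_2L/\cos\varphi$, so that $\delta L/2\le\Lambda\le L/\alpha$. Define $\hat s_T$ by clipping
$$
\frac\Lambda2+\frac{\sigma_1^2}{\Lambda}\log\hat p \tag{5}
$$
to $[-1/\eta,1/\eta]$, with $\log0=-\infty$.

**Coupling with an exact tree.** Let $\Gamma$ be the Gram matrix of $T$. Let $\Gamma'$ have unit diagonal and exactly the two off-diagonal values of Definition 5. Both matrices are positive semidefinite, and $\|\Gamma-\Gamma'\|\le M^2\tau$. Hence
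$$
\|\Gamma^{1/2}-\Gamma'^{1/2}\|\le\|\Gamma-\Gamma'\|^{1/2}\le M^{-3}.
$$
Apply both square roots to the same standard Gaussian vector, once for $s$ and independently for $t$. This couples $(s(x_{ij}),t(x_{ij}))$ with an array that can be written as
$$
(s_{ij},t_{ij})=\sigma_0Z_0+\sigma_1Z_i+\sigma_2Z_{ij},
$$
where all the $Z$'s are independent standard Gaussian vectors in $\mathbb R^2$. Corresponding coordinates are within $M^{-3}$ in $L^2$. By (1) and a union bound, the two arrays have the same labels except with probability at most $1/M$.

Write $(s_0,t_0)=\sigma_0Z_0$ and $(s_i,t_i)=\sigma_0Z_0+\sigma_1Z_i$. The coupling also gives $\mathbb E(s(\bar x_T)-s_0)^2=O(1/M)$. It suffices to estimate $s_0$, and we now work with the exact array.

**Locating the good rows.** Put $D_i=(s_i\cos\varphi-|t_i|\sin\varphi)/\sigma_2$. Given $(s_i,t_i)$, the labels of row $i$ are independent. Each is zero with a probability $\pi_i$ satisfying
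$$
\bar\Phi(D_i)\le\pi_i\le2\bar\Phi(D_i).
$$
Suppose that the observed fraction of zeros is within $\bar\Phi(L)/2$ of $\pi_i$. We use the inequality $\bar\Phi(u+v)\le e^{-uv}\bar\Phi(u)$ for $u,v\ge0$.

- If $D_i\ge L+2/L$, then $\pi_i\le2e^{-2}\bar\Phi(L)$, so the row is good.
- If $D_i<L-2/L$, then $\pi_i\ge e\,\bar\Phi(L)$, so the row is not good.

Since $\cos\varphi\ge\alpha$ and $\sigma_2\le1$, the event $E_i^-$ below implies that row $i$ is good, and goodness implies $E_i^+$:
$$
E_i^-=\Big\{s_i\ge\Lambda+\frac3{\alpha L},\ |t_i|\le\frac1L\Big\},
\qquad
E_i^+=\Big\{s_i\ge\Lambda-\frac2{\alpha L}\Big\}.
$$

**Computing their frequency.** Except with probability $O(\eta^4)$, we have $|s_0|,|t_0|\le1/\eta$. Condition on such a value of $Z_0$. The variables $s_i,t_i$ are then independent Gaussians with means $s_0,t_0$ and variance $\sigma_1^2\in[\delta^2/4,1]$. We claim that
$$
\log\mathbb P(E_i^\pm\mid Z_0)=-\frac{\Lambda^2}{2\sigma_1^2}+\frac{\Lambda s_0}{\sigma_1^2}+O(\sqrt L). \tag{6}
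$$
To see this, apply $\log\bar\Phi(u)=-u^2/2+O(1+\log u)$, valid for $u\ge1$, to the condition on $s_i$. The terms absorbed into the error are as follows.

- The logarithmic remainder is $O(\log L)$.
- The shifts of size $O(1/(\alpha L))$ contribute $O((\alpha\delta)^{-2})$.
- The term $s_0^2/(2\sigma_1^2)$ is $O((\delta\eta)^{-2})$.
- For $E_i^-$, the Gaussian density gives $|\log\mathbb P(|t_i|\le1/L\mid Z_0)|=O(\log L+(\delta\eta)^{-2})$.

All four are $O(\sqrt L)$, because $\sqrt L=(\alpha\delta\eta)^{-2}$. This proves (6).

Both probabilities in (6), as well as $\bar\Phi(L)$, are at least $\exp(-L^{5/2})$. Since $M\ge\exp(L^3)$, Hoeffding's inequality and a union bound give the following, except with probability at most $\eta^4$. Every row's fraction of zeros is within $\bar\Phi(L)/2$ of $\pi_i$, and the frequencies of $E_i^-$ and $E_i^+$ over the rows are within a factor of two of their conditional probabilities.

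In that case $\log\hat p$ also satisfies the expansion (6). Substituting in (5), and noting that clipping cannot increase the distance to $s_0$, we obtain
$$
|\hat s_T-s_0|=O(\sqrt L/\Lambda)=O\big(1/(\delta\sqrt L)\big)=O(\eta).
$$

**The exceptional events.** Their total probability, including failure of the coupling, is $O(\eta^4)$. We always have $|\hat s_T|\le1/\eta$, and $\mathbb Es_0^4\le3$. By the Cauchy–Schwarz inequality, these events contribute $O(\eta^2)$ to $\mathbb E(\hat s_T-s_0)^2$. ∎

## B More Halfspaces and Unbounded Condition Number

Two restrictions of Theorem 1 come from specific steps of the proof. With three or more halfspaces, a linear constraint no longer separates the positive region from the other regions on which the product of the linear forms is positive. Knowledge of the axis is then insufficient for the argument of Section 5.

Without isotropy, the estimate of (4) fails, because nonlinear components of the label can correlate with directions of small variance. The change of variables in Remark 1 also changes the law of the normals, so it does not cover standard Gaussian normals under an arbitrarily ill-conditioned distribution. We leave both cases open.
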